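# Online Assortment Optimization with Unknown Customer Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers subsets of $n$ items over $T$ rounds. Each customer picks her favorite option according to one of $K$ preference rankings. The rankings and their frequencies are unknown, and the seller sees only the option chosen. We give an algorithm with regret $\mathrm{poly}(n,K)\cdot\widetilde O(T^{2/3})$ for arbitrary rankings, and we prove that no smaller exponent of $T$ is compatible with polynomial dependence on $n$ and $K$. The same algorithm learns the choice probabilities of all $2^n$ assortments to accuracy $\varepsilon$ from $\mathrm{poly}(n,K)\cdot\widetilde O(\varepsilon^{-2})$ observed choices. Earlier polynomial bounds required exact choice probabilities or randomly generated rankings. Our guarantees are statistical rather than computational. One step of the proof extends a disagreement argument of Lykouris et al. (2025) from prices to sets.

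## 1 Introduction

In online assortment optimization, a seller repeatedly decides which items to display. A customer buys one of them or leaves, and the seller collects the revenue of the purchased item. Performance is measured by *regret* against the best assortment for the customer population.

The most general description of utility-maximizing customers is a distribution over rankings of the options, known as the *nonparametric* or *ranking-based* choice model (Farias et al., 2013). Its natural complexity parameter is the number $K$ of distinct rankings, or *types*, in the population.

Learning in this model is hard for two reasons. There are $2^n$ assortments, and a purchase does not reveal which type made it. If choice probabilities could be queried exactly, $O(nK)$ queries would suffice (Chierichetti et al., 2018). Exact reconstruction, however, subtracts earlier estimates from later ones, which can amplify sampling errors exponentially.

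Susan et al. (2022) asked whether active learning can estimate the model from a polynomial amount of data, and showed that it can when the frequent rankings are uniformly random. They also noted that regret minimization had not been studied for this model. Arbitrary rankings, such as those that agree on most comparisons, fall outside their polynomial guarantee. This leaves the following question:

> *Can a seller learn to predict and optimize against $K$ arbitrary, unknown rankings at a cost polynomial in $n$ and $K$?*

### 1.1 Our Contribution

**Our setting (Section 2).** Customers are drawn independently from a distribution with at most $K$ types. We assume no separation between the types and no lower bound on their frequencies. For the upper bound, rankings and revenues may also depend on an adversarial context.

**Our assortment algorithm (Section 3).** One step uses an idea of Lykouris et al. (2025) for pricing a single item. With $K$ buyer types, the true demand curve is flat on $K+1$ intervals. The demand of any competing model is monotone, so its error is monotone on each interval and cannot hide at an isolated price. The argument is asymmetric: only the truth needs to have few types.

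For assortments, this argument reduces the problem to sets of about $K$ items. There can still be $(n/K)^K$ flat pieces, so we cannot pay for each one. Our main argument is algebraic and has an analogue in pricing. If $p<p'$ lie in the same flat interval, then $\mathbf 1\{v\ge p\}-\mathbf 1\{v\ge p'\}$ has three properties:

- it is nonnegative;
- it vanishes on every true type;
- its mean under any model is determined by a few demands.

For assortments, the *square of a linear dependency* among choice indicators has the same three properties. Using such squares, we attach to every model $P$ a list of $\mathrm{poly}(n,K)$ assortments. Any $K$-type population that disagrees with $P$ on some assortment must disagree with it on this list, with only a polynomial loss (Lemma 3.4).

Because of the asymmetry, $P$ can be a posterior mean with exponentially many types. Exploring on its list gives regret $\widetilde O(n^{4/3}K^{11/3}T^{2/3})$ for $K\le n$ without contexts (Theorem 3.3).

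**The optimal exponent (Section 4).** In pricing, $\sqrt T$ regret comes with a polynomial factor in $K$. We show that this is impossible for assortments. For $10\le K\le n$, up to factors polynomial in $n$ and $\log T$, the minimax regret is
$$\min\bigl\{T^{2/3},\ (2n/K)^{\Theta(K)}\sqrt T\bigr\}.$$

**Learning every choice probability (Section 5).** With $\mathrm{poly}(n,K)\cdot\widetilde O(\varepsilon^{-2})$ observed choices, we find a $K$-type model that is $\varepsilon$-accurate in total variation on every assortment. This answers the sample-size question of Susan et al. for arbitrary rankings when the goal is to predict choices. Our algorithms do not run in polynomial time.

### 1.2 Related Work

We discuss (I) learning choice models, (II) online learning with finitely many types, and (III) the origins of our tools.

**(I) Learning choice models.** The closest works are Chierichetti et al. (2018), which uses exact probabilities, and Susan et al. (2022). The latter runs in polynomial time on random instances and estimates the probabilities of ranking prefixes, which we do not attempt to recover.

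Without a bound on $K$, assortments of size $\Theta(\sqrt n)$ are necessary and sufficient for predicting all choices to constant accuracy, and the resulting algorithms use superpolynomially many queries (Chierichetti et al., 2024). A single multinomial logit can be learned on all assortments with nearly linearly many queries (Chierichetti et al., 2026).

Regret bounds are known for parametric families, including the multinomial logit (Rusmevichientong et al., 2010; Agrawal et al., 2019), nested logit (Chen et al., 2021) and Markov chain models (Gallego and Lu, 2021). We know of no earlier regret bound that is polynomial in both $n$ and $K$ for unknown rankings.

**(II) Finitely many types.** Pricing with $K$ unknown valuations was studied by Cesa-Bianchi et al. (2019), and with contexts by Lykouris et al. (2025). For trade among $d$ agents with $K$ possible values each, Bacchiocchi et al. (2026) obtain regret $\widetilde O(\sqrt{K^dT})$ for constant $d$. In Stackelberg games, Balcan et al. (2015) use barycentric spanners to obtain $T^{2/3}$ regret when the types are *known*. With unknown types and only the follower's action observed, Bollini et al. (2026) show that no-regret learning fails in general.

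**(III) Tools.** Maximizing a determinant to obtain a well-conditioned basis is the barycentric spanner construction of Awerbuch and Kleinberg (2008), and the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Liu and Moitra (2025) use spanners to learn low-rank sequence models from queries. Lemma 3.6 is a quantitative relative of flat extension theorems for moment matrices (Curto and Fialkow, 1996; Laurent and Mourrain, 2009). The cubic in Lemma 3.7 is the purification polynomial of McWeeny (1960). The exponential-weights analysis is standard, as is the use of costly informative actions to force $T^{2/3}$ regret (Cesa-Bianchi and Lugosi, 2006). Our contributions are the disagreement bound built from these tools and the hard instances.

## 2 Setup and Preliminaries

**Notation.** The items are $[n]=\{1,\dots,n\}$ and the *options* are $N=[n]\cup\{0\}$, where $0$ means no purchase. Let $\Pi$ be the set of strict rankings of $N$. For $\sigma\in\Pi$ and $S\subseteq N$, let $\sigma(S)$ be the best option in $S\cup\{0\}$. Models without a no-purchase option are the special case in which every type ranks $0$ last.

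We write $\Delta(X)$ for the distributions on a finite set $X$, and $\Delta_K(X)$ for those with at most $K$ atoms. Let $\mathcal S_K=\{S\subseteq[n]:|S|\le K\}$. For $P\in\Delta(\Pi)$, let $\mathsf{ch}_P(S)$ be the law of $\sigma(S)$ when $\sigma\sim P$, and set
$$d_\infty(P,Q)=\max_{S\subseteq[n]}\mathrm{TV}\bigl(\mathsf{ch}_P(S),\mathsf{ch}_Q(S)\bigr).$$

**Problem setup.** A type is a map $\theta:\mathcal U\to\Pi$ from contexts to rankings, taken from a known finite class $\Theta$. For example, linear utilities with $d$ parameters of $B$ bits each give $\log|\Theta|=O(dB)$. The population $D_\star\in\Delta_K(\Theta)$ is unknown. In each round $t\in[T]$, where $T\ge2$:

1. An adversary, who sees the past, reveals a context $u_t$ and revenues $r_t\in[0,1]^n$. Option $0$ has revenue $0$.
2. The seller offers $S_t\subseteq[n]$.
3. A type $\theta_t\sim D_\star$ is drawn independently. The seller observes the option that $\theta_t(u_t)$ chooses from $S_t$ and earns its revenue.

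Let $\mathsf{proj}(D,u)$ be the law of $\theta(u)$ for $\theta\sim D$, and let $Q_t=\mathsf{proj}(D_\star,u_t)\in\Delta_K(\Pi)$. In the *non-contextual* problem, $\Theta=\Pi$ and the revenues are fixed. The seller knows $K$, an assumption that Remark 3.9 removes.

**Benchmark.** Let $\mathsf{rev}_P(S,r)$ be the expected revenue of an option drawn from $\mathsf{ch}_P(S)$. The regret is
$$R(T)=\sum_{t=1}^T\Bigl(\max_{S\subseteq[n]}\mathsf{rev}_{Q_t}(S,r_t)-\mathsf{rev}_{Q_t}(S_t,r_t)\Bigr).$$
Since revenues lie in $[0,1]$, we have $|\mathsf{rev}_P(S,r)-\mathsf{rev}_Q(S,r)|\le d_\infty(P,Q)$.

**Basic choice facts.** A *probe* is a pair $(i,S)$ with $i\in N$ and $S\subseteq[n]$. To run it, the seller offers $(S\cup\{i\})\setminus\{0\}$ and records whether $i$ is chosen. Define
$$\chi_{i,S}(\sigma)=\mathbf 1\{\sigma(S\cup\{i\})=i\},\qquad \mathsf{dem}_P(i,S)=\mathbb E_P[\chi_{i,S}].$$
An option beats a union exactly when it beats both parts, so
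$$\chi_{i,S}\,\chi_{i,S'}=\chi_{i,S\cup S'}.\tag{1}$$
In particular, $\mathsf{dem}_P(i,\cdot)$ is non-increasing under inclusion for every $P$.

## 3 Contextual Algorithm with Polynomial Dependence on $n$ and $K$

Section 3.1 applies the pricing argument directly, which gives a bound exponential in $K$. Section 3.2 removes the exponential factor. Deferred proofs are in Appendix A.

### 3.1 Warm-Up: A Flat Truth and a Monotone Competitor

**Lemma 3.1.** *Let $Q\in\Delta_K(\Pi)$ and $S\subseteq[n]$. There is $W\in\mathcal S_K$ such that $\mathsf{ch}_Q(W)=\mathsf{ch}_Q(S)$ and, for every $P\in\Delta(\Pi)$,*
$$\mathrm{TV}\bigl(\mathsf{ch}_P(S),\mathsf{ch}_Q(S)\bigr)\le\sum_{i\in N}\bigl|\mathsf{dem}_P(i,W)-\mathsf{dem}_Q(i,W)\bigr|.$$

*Proof.* Let $W=\{\sigma(S):\sigma\in\operatorname{supp}Q\}\setminus\{0\}$. Each type of $Q$ makes the same choice from all sets between $W$ and $S$. This gives the first claim, and also $\mathsf{dem}_Q(i,S)=\mathsf{dem}_Q(i,W)$ for $i\in S\cup\{0\}$. Monotonicity gives $\mathsf{dem}_P(i,S)\le\mathsf{dem}_P(i,W)$. The second claim follows because the total variation distance equals $\sum_{i\in S\cup\{0\}}(\mathsf{dem}_P(i,S)-\mathsf{dem}_Q(i,S))_+$. ∎

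Thus some optimal assortment lies in $\mathcal S_K$, and $|\mathcal S_K|\le(en/K)^K$ for $K\le n$. Stochastic bandits with $A$ arms and rewards in $[0,1]$ admit expected regret $O(\sqrt{AT})$ (Audibert and Bubeck, 2009), which gives the following.

**Corollary 3.2.** *For $K\le n$, the non-contextual problem admits expected regret $O\bigl((en/K)^{K/2}\sqrt T\bigr)$.*

### 3.2 The General Case

Set
$$\kappa=K+2,\qquad \Gamma=256\,(n+1)^2(n+\kappa)\,\kappa^{10},\qquad H=K\log\bigl(|\Theta|(KT+1)\bigr).$$

**The probe list.** Given $P\in\Delta(\Pi)$, do the following for each $i\in N$.

1. Let $m$ be the smaller of $K+1$ and the dimension of $\operatorname{span}\{\chi_{i,S}:S\in\mathcal S_K\}$ in $L^2(P)$.
2. Choose $B_1,\dots,B_m\in\mathcal S_K$ to maximize the Gram determinant $\det[\mathsf{dem}_P(i,B_a\cup B_b)]_{a,b\le m}$. Put $B_{m+1}=\dots=B_\kappa=\varnothing$.
3. Let $\mathcal C$ be the list $B_1,\dots,B_\kappa,\{1\},\dots,\{n\}$.
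4. Include the probe $(i,B_a\cup B_b\cup C)$ for all $a,b\in[\kappa]$ and all entries $C$ of $\mathcal C$.

Call the result $L(P)$. Counting repetitions, it has $(n+1)\kappa^2(n+\kappa)$ probes, each of which offers at most $3K+1$ items.

Let $\mathcal D$ be the set of distributions in $\Delta_K(\Theta)$ whose weights are multiples of $1/(KT)$. Then $\log|\mathcal D|\le H$.

> **Algorithm 1: Posterior Probing**
>
> **Input:** exploration rate $\rho\in(0,1]$. Let $\mu_1$ be uniform on $\mathcal D$.
>
> For each round $t\in[T]$:
> 1. Observe $(u_t,r_t)$ and form $P_t=\sum_{D}\mu_t(D)\,\mathsf{proj}(D,u_t)$.
> 2. With probability $\rho$, *explore*. Run a uniformly random probe $(i_t,A_t)$ from $L(P_t)$ and observe its result $y_t\in\{0,1\}$. Set
> $$\mu_{t+1}(D)\propto\mu_t(D)\exp\Bigl(-\tfrac12\bigl(\mathsf{dem}_{\mathsf{proj}(D,u_t)}(i_t,A_t)-y_t\bigr)^2\Bigr).$$
> 3. Otherwise, *exploit*. Offer a maximizer of $\mathsf{rev}_{P_t}(\cdot,r_t)$ over $\mathcal S_K$ and keep $\mu_{t+1}=\mu_t$.

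**Theorem 3.3.** *With $\rho=\min\{1,(3\Gamma H/T)^{1/3}\}$, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le5\,(\Gamma H)^{1/3}\,T^{2/3}$$
*for every $D_\star\in\Delta_K(\Theta)$ and every adversary. It never offers more than $3K+1$ items. In the non-contextual problem with $K\le n$, the bound is $\widetilde O(n^{4/3}K^{11/3}T^{2/3})$.*

The theorem rests on the following disagreement bound. The list depends only on $P$, which is arbitrary, while sparsity is required only of $Q$.

**Lemma 3.4 (Disagreement bound).** *For all $P\in\Delta(\Pi)$ and $Q\in\Delta_K(\Pi)$,*
$$d_\infty(P,Q)^2\le\frac{\Gamma}{|L(P)|}\sum_{(i,A)\in L(P)}\bigl(\mathsf{dem}_P(i,A)-\mathsf{dem}_Q(i,A)\bigr)^2.$$

We prove it in three steps. Fix $P$, $Q$ and an option $i$, and drop $i$ from the notation. Define
$$\mathsf{err}(S)=\mathsf{dem}_P(i,S)-\mathsf{dem}_Q(i,S),\qquad \beta=\max_{C\in\mathcal C}\sum_{a,b\in[\kappa]}\bigl|\mathsf{err}(B_a\cup B_b\cup C)\bigr|.$$
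The quantity $\beta$ measures the disagreement visible on the list.

For $S\in\mathcal S_K$, let $c_1(S),\dots,c_m(S)$ be the coefficients of the $L^2(P)$-projection of $\chi_S$ onto the span of $\chi_{B_1},\dots,\chi_{B_m}$. Define the following functions on all of $\Pi$:
$$I_S=\sum_{a\le m}c_a(S)\chi_{B_a},\qquad R_S=\chi_S-I_S.$$

First, any $K+1$ indicators are linearly dependent on the true types. The square of this dependency has mean zero under $Q$, so it has small mean under $P$. Maximality of the determinant then makes every residual small under $P$.

**Lemma 3.5.** *For all $S\in\mathcal S_K$ and $a\le m$, we have $|c_a(S)|\le1$. Moreover, $\mathbb E_P[R_S^2]\le\beta$.*

Second, we move this bound to $Q$. We cannot do so directly, because $R_S^2$ involves $\chi_S$, which may be absent from the list. Instead we build $S$ one item at a time. The square of each increment involves only listed probes.

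**Lemma 3.6.** *For all $S\in\mathcal S_K$, we have $\mathbb E_Q[R_S^2]\le8(K+1)^2\beta$.*

These two lemmas alone bound $\mathsf{err}(S)$ in terms of $\sqrt\beta$, which would give $T^{4/5}$ regret. The third step removes the square root. Since $\chi_S$ is Boolean, the cubic $3I_S^2-2I_S^3$ approximates it with an error that is quadratic in $R_S$.

**Lemma 3.7.** *For all $S\in\mathcal S_K$, we have $|\mathsf{err}(S)|\le16\kappa^3\beta$.*

Lemma 3.1 extends this to all assortments and yields Lemma 3.4. Combining it with the usual analysis of exponential weights controls the error of the posterior mean.

**Lemma 3.8.** *For every $\rho\in(0,1]$, Algorithm 1 satisfies $\sum_{t=1}^T\mathbb E[d_\infty(P_t,Q_t)^2]\le3\Gamma H/\rho$.*

*Proof of Theorem 3.3.* An exploration round costs at most $1$. By Lemma 3.1, $\mathcal S_K$ contains an optimal assortment for $Q_t$, so an exploitation round costs at most $2d_\infty(P_t,Q_t)$. By Cauchy–Schwarz and Lemma 3.8,
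$$\mathbb E[R(T)]\le\rho T+2\sqrt{3\Gamma HT/\rho}.$$
If $\rho<1$, the right side equals $3(3\Gamma H)^{1/3}T^{2/3}$. If $\rho=1$, then $R(T)\le T\le(3\Gamma H)^{1/3}T^{2/3}$. In the non-contextual problem, $|\Theta|=(n+1)!$, so $H=\widetilde O(nK)$. ∎

**Remark 3.9 (Unknown $K$).** Mixing the priors and the probe lists over all values of $K$ gives regret $\mathrm{poly}(n,K,\log|\Theta|)\cdot\widetilde O(T^{2/3})$ without knowledge of $K$. See Appendix A.6.

**Remark 3.10 (Misspecification).** Suppose that, for every context and assortment, the actual choice law is only within total variation $\eta$ of that of $D_\star$. This covers any number of additional rare types of total mass $\eta$. The regret is then $O\bigl((\Gamma H)^{1/3}T^{2/3}+\sqrt\Gamma\,\eta T\bigr)$. See Appendix A.6.

## 4 The Optimal Dependence on $T$

Corollary 3.2 has the better exponent of $T$, and Theorem 3.3 has the better dependence on $K$. No policy achieves both.

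**Theorem 4.1.** *Let $10\le K\le n$. For every $T$ and every seller policy, there is a non-contextual instance with at most $K$ types on which*
$$\mathbb E[R(T)]\ge\frac1{512\,nK^2}\min\Bigl\{T^{2/3},\ (2n/K)^{K/30}\sqrt T\Bigr\}.$$

Take $K=n$ and $T=\lfloor2^{n/5}\rfloor$. The bound is then $\Omega(T^{2/3}/\log^3T)$, while $n=O(\log T)$. Hence no policy has regret $\mathrm{poly}(n,K)\cdot T^\alpha$ for a constant $\alpha<2/3$. Letting $T$ grow instead shows that any guarantee $C(n,K)\sqrt T$ needs $C(n,K)\ge(2n/K)^{K/30}/(512nK^2)$.

The construction, given in Appendix B, uses two groups of types. *Heavy* types create exponentially many nearly optimal assortments and penalize all others. *Light* types reward one hidden choice among the nearly optimal ones.

The difficulty is that the seller sees which item is bought, so the light types might reveal the hidden choice one coordinate at a time. We prevent this by arranging their rankings in a cycle. On a wrong guess, the affected light types exchange purchases with each other, and the observed distribution does not change. The seller must therefore either try the candidates one by one or pay to explore outside them.

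## 5 Learning Every Choice Probability

If the seller explores in every round, Algorithm 1 becomes an active learner for the whole choice model.

**Theorem 5.1.** *Let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that, for every $Q\in\Delta_K(\Pi)$, observes*
$$\widetilde O\!\left(\frac{n^3(n+K)K^{11}}{\varepsilon^2}\log\frac1\delta\right)$$
*choices from adaptively selected assortments of at most $3K+1$ items, and returns $\widehat Q\in\Delta_K(\Pi)$ with $d_\infty(\widehat Q,Q)\le\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C. The exponent of $\varepsilon$ is optimal, since the case $n=1$, $K=2$ is the estimation of a coin's bias. The rankings themselves are not identifiable in general (Susan et al., 2022), so the guarantee concerns predictions.

## 6 Discussion

A population of $K$ arbitrary rankings can be learned and optimized against at polynomial statistical cost, and $2/3$ is the best regret exponent available at that cost. The upper bound comes from the same asymmetry that drives pricing with heterogeneous buyers: the truth is sparse, and every competitor is a nonnegative measure.

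Three questions remain. First, our polynomial factors are large, and our upper and lower bounds match only up to such factors and the constant in $(2n/K)^{\Theta(K)}$. Second, we do not know whether Theorem 5.1 can be achieved in polynomial time. For regret there is a further obstacle, as assortment optimization is NP-hard even with known rankings (Aouad et al., 2018). Third, our probes need room for $3K+1$ items, and the minimax regret under tighter display limits is open.

---

# Appendix

## A Proofs for Section 3

Sections A.1–A.3 use the notation fixed after Lemma 3.4. Call a function *tame* if it equals $\sum_{a\in[\kappa]}v_a\chi_{B_a}$ with all $|v_a|\le1$.

Let $f,f'$ be tame, with coefficients $v,v'$, and let $C\in\mathcal C$. By (1), $ff'\chi_C=\sum_{a,b}v_av'_b\,\chi_{B_a\cup B_b\cup C}$. The case $C=B_\kappa=\varnothing$ gives $ff'$ itself. Therefore
$$\bigl|(\mathbb E_P-\mathbb E_Q)[ff'\chi_C]\bigr|\le\beta\qquad\text{and}\qquad\bigl|(\mathbb E_P-\mathbb E_Q)[ff']\bigr|\le\beta.\tag{2}$$

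### A.1 Residuals under the Competitor (Proof of Lemma 3.5)

If $m=0$, then $R_S=\chi_S$ vanishes $P$-almost surely, and there is nothing to prove. Otherwise the maximal Gram determinant is positive, because $m$ is at most the dimension of the span. So $\chi_{B_1},\dots,\chi_{B_m}$ are linearly independent in $L^2(P)$, and the coefficients $c_a(S)$ are well defined.

Let $V_a$ be the span of these functions with $\chi_{B_a}$ omitted, and let $h_a>0$ be the $L^2(P)$-distance from $\chi_{B_a}$ to $V_a$. Since $R_S$ is orthogonal to all of $\chi_{B_1},\dots,\chi_{B_m}$, the squared distance from $\chi_S$ to $V_a$ is $c_a(S)^2h_a^2+\mathbb E_P[R_S^2]$. Replacing $B_a$ by $S$ thus multiplies the Gram determinant by
$$c_a(S)^2+\mathbb E_P[R_S^2]/h_a^2.$$
By maximality, this factor is at most $1$. Hence $|c_a(S)|\le1$ and $\mathbb E_P[R_S^2]\le\min_ah_a^2$.

If $m$ equals the dimension of the span, then $\mathbb E_P[R_S^2]=0$. Otherwise $m=K+1>|\operatorname{supp}Q|$, so some nontrivial combination $f=\sum_{a\le m}v_a\chi_{B_a}$ vanishes on $\operatorname{supp}Q$. Scale it so that $v_{a^*}=1=\max_a|v_a|$ for some $a^*$. Then $f$ is tame and $f\in\chi_{B_{a^*}}+V_{a^*}$. By (2),
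$$h_{a^*}^2\le\mathbb E_P[f^2]\le\mathbb E_Q[f^2]+\beta=\beta.\qquad∎$$

### A.2 Residuals under the Truth (Proof of Lemma 3.6)

Write $S=\{j_1,\dots,j_k\}$ with $k\le K$. Let $S_0=\varnothing$ and $S_\ell=\{j_1,\dots,j_\ell\}$. All these sets lie in $\mathcal S_K$, so each $I_{S_\ell}$ is tame by Lemma 3.5. Define
$$Z_0=R_{S_0},\qquad Z_\ell=R_{S_\ell}-\chi_{\{j_\ell\}}R_{S_{\ell-1}}\quad(1\le\ell\le k).$$

Since $m<\kappa$, the function $Z_0=\chi_{B_\kappa}-I_\varnothing$ is tame. Lemma 3.5 and (2) give $\mathbb E_Q[Z_0^2]\le2\beta$.

Now let $\ell\ge1$. Lemma 3.5 gives
$$\mathbb E_P[Z_\ell^2]\le2\,\mathbb E_P[R_{S_\ell}^2]+2\,\mathbb E_P[R_{S_{\ell-1}}^2]\le4\beta.$$
By (1), $\chi_{S_\ell}=\chi_{\{j_\ell\}}\chi_{S_{\ell-1}}$. These terms cancel in $Z_\ell$, leaving $Z_\ell=\chi_{\{j_\ell\}}I_{S_{\ell-1}}-I_{S_\ell}$. Hence
$$Z_\ell^2=I_{S_{\ell-1}}^2\,\chi_{\{j_\ell\}}-2\,I_{S_{\ell-1}}I_{S_\ell}\,\chi_{\{j_\ell\}}+I_{S_\ell}^2.$$
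Applying (2) to each term gives $\mathbb E_Q[Z_\ell^2]\le\mathbb E_P[Z_\ell^2]+4\beta\le8\beta$.

Finally, $|R_{S_\ell}|\le|R_{S_{\ell-1}}|+|Z_\ell|$ pointwise, so $|R_S|\le\sum_{\ell=0}^k|Z_\ell|$. The triangle inequality in $L^2(Q)$ gives $\mathbb E_Q[R_S^2]\le8(K+1)^2\beta$. ∎

### A.3 Removing the Square Root (Proof of Lemma 3.7)

Let $\varphi(x)=3x^2-2x^3$. Then
$$\varphi(x)=x^2(3-2x),\qquad1-\varphi(x)=(1-x)^2(1+2x).$$
We have $|I_S|\le K+1$ everywhere. Using the first identity where $\chi_S=0$ and the second where $\chi_S=1$, we obtain the pointwise bound
$$|\chi_S-\varphi(I_S)|\le(2K+5)R_S^2.$$

Next, $I_S^3=\sum_{a\le m}c_a(S)\,I_S^2\,\chi_{B_a}$, and each $B_a$ belongs to $\mathcal C$. So (2) gives
$$\bigl|(\mathbb E_P-\mathbb E_Q)[\varphi(I_S)]\bigr|\le3\beta+2(K+1)\beta=(2K+5)\beta.$$
Together with Lemmas 3.5 and 3.6, these bounds give
$$|\mathsf{err}(S)|\le(2K+5)\bigl(\beta+\mathbb E_P[R_S^2]+\mathbb E_Q[R_S^2]\bigr)\le(2K+5)\bigl(2+8(K+1)^2\bigr)\beta.$$
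The coefficient of $\beta$ equals $16\kappa^3-24\kappa^2+4\kappa+10$, which is at most $16\kappa^3$. ∎

### A.4 The Disagreement Bound (Proof of Lemma 3.4)

Let $\beta_i$ be the value of $\beta$ for option $i$. Let $E_i$ be the sum of the squared errors over the probes of $L(P)$ with option $i$. Cauchy–Schwarz over the $\kappa^2$ pairs $(a,b)$ gives $\beta_i^2\le\kappa^2E_i$.

Lemmas 3.1 and 3.7 give $d_\infty(P,Q)\le16\kappa^3\sum_{i\in N}\beta_i$. Hence
$$d_\infty(P,Q)^2\le256\,\kappa^6(n+1)\sum_i\beta_i^2\le256\,\kappa^8(n+1)\sum_iE_i.$$
The last coefficient equals $\Gamma/|L(P)|$. ∎

### A.5 Error of the Posterior Mean (Proof of Lemma 3.8)

Round all weights of $D_\star$ but one down to multiples of $1/(KT)$, and give the remaining mass to the last atom. This yields $D'\in\mathcal D$ with $\mathrm{TV}(D',D_\star)\le1/T$.

Let $\mathcal T$ be the set of exploration rounds. For $t\in\mathcal T$, let $p_t$, $p'_t$ and $q_t$ be the demands of the probe $(i_t,A_t)$ under $P_t$, $\mathsf{proj}(D',u_t)$ and $Q_t$, respectively. Then $|p'_t-q_t|\le1/T$.

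For $y\in\{0,1\}$, the map $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. Demand is linear in the model, so Jensen's inequality bounds the normalizing constant of the update in round $t$ by $e^{-(p_t-y_t)^2/2}$. The product of these constants is at least $\mu_1(D')\prod_{t\in\mathcal T}e^{-(p'_t-y_t)^2/2}$. Therefore
$$\sum_{t\in\mathcal T}\bigl[(p_t-y_t)^2-(p'_t-y_t)^2\bigr]\le2\log\frac1{\mu_1(D')}\le2H.\tag{3}$$

Given the past, the context and the probe, $y_t$ has mean $q_t$. The summand in (3) thus has conditional mean $(p_t-q_t)^2-(p'_t-q_t)^2$. Since $H\ge1$,
$$\mathbb E\sum_{t\in\mathcal T}(p_t-q_t)^2\le2H+1/T\le3H.$$

Given the past and the context, round $t$ explores with probability $\rho$, using a uniform probe from $L(P_t)$. By Lemma 3.4, the left side is at least $(\rho/\Gamma)\sum_t\mathbb E[d_\infty(P_t,Q_t)^2]$. ∎

### A.6 Extensions (Proofs of Remarks 3.9 and 3.10)

**Unknown $K$.** Let $\mathcal D_k$ and $L_k(P)$ be the class and the list built for parameter $k\ge1$, and let $\pi_k=1/(k(k+1))$. Use the prior $\sum_k\pi_k\mathrm{Unif}(\mathcal D_k)$. To explore, draw $k\sim\pi$ and then a uniform probe from $L_k(P_t)$. To exploit, maximize over all assortments.

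In Section A.5, $H$ becomes $H'=H+\log(1/\pi_K)$, and the list $L_K(P_t)$ is used with probability at least $\rho\pi_K$. Hence $\sum_t\mathbb E[d_\infty(P_t,Q_t)^2]\le3\Gamma H'/(\rho\pi_K)$. With $\rho=T^{-1/3}$, the expected regret is at most $\bigl(1+2\sqrt{3\Gamma H'/\pi_K}\bigr)T^{2/3}$.

**Misspecification.** Now $y_t$ has conditional mean $f_t$ with $|f_t-q_t|\le\eta$. Inequality (3) gives
$$\mathbb E\sum_{t\in\mathcal T}(p_t-f_t)^2\le2H+\rho T(\eta+1/T)^2.$$
Since $(p_t-q_t)^2\le2(p_t-f_t)^2+2\eta^2$, Lemma 3.4 yields $\sum_t\mathbb E[d_\infty(P_t,Q_t)^2]=O(\Gamma H/\rho+\Gamma\eta^2T)$. An exploitation round costs at most $2d_\infty(P_t,Q_t)+2\eta$, and the proof of Theorem 3.3 gives the claim. ∎

## B Proofs for Section 4

Set
$$s=\Bigl\lfloor\frac{K-4}6\Bigr\rfloor,\qquad b=\Bigl\lfloor\frac{n-2}{2s}\Bigr\rfloor,\qquad M=b^s.$$
For $10\le K\le n$, we have $s\ge\max\{1,(K-9)/6\}\ge K/15$ and $b\ge\lfloor3n/K\rfloor\ge2n/K$. Thus $M\ge2$ and $M\ge(2n/K)^{K/15}$. Also set
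$$w=\frac1{2K},\qquad\tau=\frac1{8n},\qquad\gamma=\frac{w\tau}2=\frac1{32nK},\qquad\lambda=\frac\gamma K\min\Bigl\{T^{-1/3},\sqrt{M/T}\Bigr\}.$$

### B.1 The Instances

We describe a type by a list of items. It buys the first offered item on its list, and buys nothing if there is none. If an item is listed twice, only its first occurrence matters.

**Items.** Item $x$ has revenue $1/2$, and item $x^+$ has revenue $1$. Each block $k\in[s]$ has *high* items $h_{k,j}$ with revenue $1/2+j\tau$ and *low* items $\ell_{k,j}$ with revenue $j\tau$, for $j\in[b]$. This uses $2sb+2\le n$ items. Any remaining items appear on no list.

**Heavy types.** Each has weight $w$. Two of them have the lists $(x)$ and $(x^+)$. Each block has four more, written with the index $k$ omitted:
$$(h_1,\dots,h_b),\qquad(\ell_1,\dots,\ell_b),\qquad(\ell_b,\dots,\ell_1),\qquad(h_1,\ell_b,h_2,\ell_{b-1},\dots,h_b,\ell_1).$$

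**Light types.** There are $2s+1$ light types, each of weight $\lambda$, indexed cyclically by $a\in\{0,\dots,2s\}$. In the base instance $Q_0$, type $0$ has the list $(x)$. Types $2k-1$ and $2k$ have the lists $(\ell_{k,1},\dots,\ell_{k,b})$ and $(\ell_{k,b},\dots,\ell_{k,1})$.

For $z\in[b]^s$, define a head $F_a$ and a tail $G_a$ for each light type. These lists may be empty.

| Type $a$ | Head $F_a$ | Tail $G_a$ |
|---|---|---|
| $0$ | empty | $(x)$ |
| $2k-1$ | $\ell_{k,j}$ for $j\le z_k$, ascending | $\ell_{k,j}$ for $j>z_k$, descending |
| $2k$ | $\ell_{k,j}$ for $j\ge z_k$, descending | $\ell_{k,j}$ for $j<z_k$, ascending |

In the instance $Q_z$, each light type $a\ne0$ has the list
$$(F_a,\ G_{a+1},\ G_{a+2},\ \dots,\ G_{a-1},\ G_a),$$
with indices modulo $2s+1$. Light type $0$ has the list $(G_1,\dots,G_{2s},x^+,x)$.

**Idle type.** A type that never buys takes the remaining mass, which is at least $1/2$. Every instance has at most $6s+4\le K$ types.

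### B.2 Revenue from Heavy Types

Call an assortment *balanced* if it contains $x$ and $x^+$ and, in each block $k$:

- it contains exactly one low item $\ell_{k,j_k}$; and
- it contains a high item, and the smallest index among its high items is $b+1-j_k$.

Its *signature* is $(j_1,\dots,j_s)$. Every vector in $[b]^s$ is the signature of some balanced assortment.

**Lemma B.1.** *All balanced assortments earn the same revenue from heavy types. Every other assortment earns at least $2\gamma$ less from them.*

*Proof.* Omitting $x$ or $x^+$ loses at least $w/2\ge w\tau$. Now fix a block. Let $p$ be its smallest offered high index, and let $j^-$ and $j^+$ be its smallest and largest offered low indices, when these exist. The fourth type prefers $h_p$ to $\ell_j$ exactly when $p+j\le b+1$. There are three cases.

- The fourth type does not buy a high item. The block earns at most $w(1/2+4b\tau)\le3w/4$.
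- It buys a high item, and no low item is offered. The block earns $w(1+2p\tau)\le w(1+2b\tau)$.
- It buys a high item, and some low item is offered. Then $p+j^+\le b+1$, and the block earns $w\bigl(1+(2p+j^-+j^+)\tau\bigr)$.

The maximum is $w(1+2(b+1)\tau)$, attained exactly when $j^-=j^+=b+1-p$. Every other configuration loses at least $w\tau=2\gamma$. ∎

### B.3 Information from Light Types

Let $\mathcal A_z$ be the set of balanced assortments with signature $z$.

**Lemma B.2.** *Fix $z\in[b]^s$.*

1. *If $S$ is balanced and $S\notin\mathcal A_z$, then $\mathsf{ch}_{Q_z}(S)=\mathsf{ch}_{Q_0}(S)$.*
2. *If $S\in\mathcal A_z$, then light type $0$ buys $x^+$ under $Q_z$.*
3. *For every $S$, $\mathrm{KL}\bigl(\mathsf{ch}_{Q_0}(S)\,\|\,\mathsf{ch}_{Q_z}(S)\bigr)\le2K^3\lambda^2$.*

*Proof.* Let $S$ be balanced with signature $j$. For each light type $a$, exactly one offered item lies in $F_a\cup G_a$. Call it the *home* of $a$. Under $Q_0$, every light type buys its home.

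Let $J$ be the set of light types whose home lies in their tail. Then $0\in J$. Also, $J=\{0\}$ exactly when $j_k\le z_k$ and $j_k\ge z_k$ for all $k$, that is, when $j=z$.

Under $Q_z$, a type outside $J$ buys its home. A type in $J$ finds nothing in its head, and a tail $G_{a'}$ contains an offered item exactly when $a'\in J$. If $|J|\ge2$, each type in $J$ therefore buys the home of its cyclic successor in $J$. The successor map is a bijection of $J$ and the light types have equal weights, which proves part 1. If $J=\{0\}$, type $0$ passes over $G_1,\dots,G_{2s}$ and buys $x^+$, which proves part 2.

For part 3, let $S$ be arbitrary. Each head and tail of a type $a\neq0$ is an initial segment of the ascending or descending order on the low items of a block. So in both instances a light type chooses $0$, $x$, $x^+$, or the offered low item of smallest or largest index in some block. Any such option is also chosen by a heavy type or the idle type, and so has probability at least $w$.

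The two choice laws differ only on these options, and their $\ell_1$ distance is at most $2(2s+1)\lambda\le K\lambda$. Bounding KL by the $\chi^2$-divergence gives $(K\lambda)^2/w=2K^3\lambda^2$. ∎

### B.4 Change of Measure (Proof of Theorem 4.1)

**Gaps.** The light types contribute between $0$ and $K\lambda\le\gamma$ to the revenue. By Lemma B.1, every unbalanced assortment is suboptimal by at least $\gamma\ge\lambda$ in every instance.

Under $Q_z$, an assortment in $\mathcal A_z$ earns at least $\lambda$ from the light types. Any other balanced assortment earns at most $\lambda(1/2+2sb\tau)\le5\lambda/8$ from them. Hence every assortment outside $\mathcal A_z$ is suboptimal by at least $\lambda/4$ under $Q_z$.

**Counting rounds.** Fix a policy. Let $U$ count the rounds with an unbalanced assortment, and let $V_z$ count the rounds with an assortment in $\mathcal A_z$. Write $\mathbb E_0$ and $\mathbb E_z$ for expectations under $Q_0$ and $Q_z$.

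If $\mathbb E_0[U]\ge\lambda T/\gamma$, the expected regret under $Q_0$ is at least $\lambda T$.

Otherwise, choose $z$ with $\mathbb E_0[V_z]\le T/M$, which is possible because the sets $\mathcal A_z$ are disjoint. By the chain rule and Lemma B.2, the KL divergence between the laws of the whole interaction under $Q_0$ and $Q_z$ is at most
$$2K^3\lambda^2\,\mathbb E_0[U+V_z]\le64\,nK^4\lambda^3T+\frac{2K^3\lambda^2T}M\le\frac18.$$
The last step uses $\lambda\le(32nK^2)^{-1}T^{-1/3}$ for the first term and $\lambda\le(32nK^2)^{-1}\sqrt{M/T}$ for the second.

By Pinsker's inequality, the two laws are within $1/4$ in total variation. Thus $\mathbb E_z[V_z]\le T/M+T/4\le3T/4$, and the expected regret under $Q_z$ is at least $(\lambda/4)(T/4)$.

In both cases, some instance has expected regret at least
$$\frac{\lambda T}{16}=\frac1{512\,nK^2}\min\bigl\{T^{2/3},\sqrt{MT}\bigr\}.$$
The theorem follows from $M\ge(2n/K)^{K/15}$. ∎

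## C Proofs for Section 5

### C.1 Uniform Estimation (Proof of Theorem 5.1)

Run Algorithm 1 with $\Theta=\Pi$ and $\rho=1$ for $T$ rounds, and let $\bar P=\frac1T\sum_tP_t$. The function $d_\infty(\cdot,Q)$ is convex, so Lemma 3.8 and Cauchy–Schwarz give
$$\mathbb E[d_\infty(\bar P,Q)]\le\sqrt{3\Gamma H/T}.$$
Here $H=K\log((n+1)!\,(KT+1))$. The right side is therefore at most $\varepsilon/8$ for some $T=\widetilde O(n^3(n+K)K^{11}/\varepsilon^2)$. By Markov's inequality, $d_\infty(\bar P,Q)\le\varepsilon/2$ with probability at least $3/4$.

Repeat this independently $O(\log(1/\delta))$ times. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the outputs are within $\varepsilon/2$ of $Q$.

Return any $\widehat Q\in\Delta_K(\Pi)$ that is within $\varepsilon/2$ of more than half of the outputs, or an arbitrary model if there is none. On the event above such a model exists, since $Q$ is one. The two majorities share an output, so the triangle inequality gives $d_\infty(\widehat Q,Q)\le\varepsilon$. ∎
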